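# Physics-Informed Kernel Operator Learning: Discrete Unique Continuation, Sharp Rates, and Budget Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of two-stage kernel operator learning when an elliptic equation, without boundary conditions, is imposed at evaluation time. For second-order equations in divergence form, this answers a question of Kempf (2026). Suppose that outputs have Sobolev smoothness $\sigma$ on a smooth domain in $\mathbb R^d$ and that the offline stage converges like $N^{-\beta}$ in the number of training pairs. For $m$ random output points and $m_{\mathcal L}\ge m^{1+c_0}$ collocation points, the error has the exact order
$$N^{-\beta}+\Big(m\cdot\min\big\{\log(mN),\ \log m_{\mathcal L},\ m^{1/(d-1)}\big\}\Big)^{-\sigma/d},$$
and no method with the same information does better. The equation converts precision into resolution: doubling the number of correct digits is worth as much as doubling $m$. On a uniform grid, the Poisson equation yields no gain in order. For $d=2,3$ we also find the optimal order over all point sets.

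The main tool is a unique continuation theorem for finitely many points. It shows that $m$ random points in an arbitrary set of positive measure determine a solution up to the boundary at the rate $m^{-\sigma/(d-1)}$, which is optimal among all linear measurements.

## 1 Introduction

Operator learning builds a surrogate for a map $\mathcal G$ between function spaces from examples, typically to avoid solving a PDE again for every new input. Kernel methods are well suited to a rigorous treatment of this task. In the method of Batlle et al. (2024), an offline regression uses $N$ training pairs to map $n$ observations of the input to $m$ point values of the output. An online reconstruction then turns these values into a function.

Kempf (2026) adds to the online stage a penalty on the PDE residual at $m_{\mathcal L}$ collocation points. He proves a representer theorem and reports smaller errors for the Poisson equation, with no further improvement beyond $m_{\mathcal L}=m$. He leaves open the convergence rate and the rule by which $N$, $n$, $m$ and $m_{\mathcal L}$ should be coupled. The difficulty is that the method uses no boundary conditions. The equation leaves an infinite-dimensional space of homogeneous solutions undetermined, and these must be recovered from inexact interior values.

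Three lines of work are close to this problem. Bonito et al. (2024) find optimal recovery rates from collocation data when boundary values are sampled. Binev et al. (2024) and Bonito et al. (2025) treat missing boundary conditions. They construct algorithms whose error is close to the optimal one for the given sensors, and Binev et al. point out that this optimal error depends strongly on the sensor positions. Finally, Brogat-Motte et al. (2026) and Doumèche (2026) analyze physics-informed kernel regression under statistical noise. Doumèche obtains minimax rates for constant coefficients in which the dimension $d-1$ appears. At a fixed noise level, rates cannot exceed $m^{-1/2}$, so the effects of accurate data studied here do not arise.

We give matching upper and lower bounds for three kinds of output points. The upper bounds hold for Kempf's estimator with explicit parameters, or for plain interpolation in the case of grids. The lower bounds hold for every method with the same information. In each case the error is of order $N^{-\beta}$ plus the following term.

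| Output points | Online error | Result |
|---|---|---|
| Independent and uniform, $m_{\mathcal L}\ge m^{1+c_0}$ | $(mT)^{-\sigma/d}$ | Theorem 17 |
| Uniform grid, Poisson equation | $m^{-\sigma/d}$ for every $m_{\mathcal L}$ | Theorem 19 |
| Optimally placed, $d=2,3$ | $m^{-\sigma/(d-1)}+m^{-2/d}m_{\mathcal L}^{-(\sigma-2)/d}$ | Theorem 20 |

Here
$$T:=\min\big\{\log(mN),\ 1+\log(m_{\mathcal L}/m),\ m^{1/(d-1)}\big\}.\tag{1}$$

The first line is our main result. It rests on a new sampling inequality (Theorem 9), in which $m$ points achieve the resolution of $mt$ points at the price of a stability constant $e^{Ct}$. To prove it, we combine the propagation of smallness theorem of Logunov and Malinnikova (2018), a frequency estimate at the boundary, and an $\varepsilon$-net argument. The coefficients need not be analytic.

Section 2 fixes the setting. Section 3 proves the sampling inequalities, and Section 4 proves the lower bounds. Section 5 derives the error estimates and the budget allocation rule, and Section 6 concludes.

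## 2 The Physics-Informed Two-Stage Framework

### 2.1 The Setting

For a finite set $\Xi$, let $S_\Xi$ denote evaluation on $\Xi$. Inputs are observed on a set $X$, outputs on $Y=\{y_1,\dots,y_m\}\subset\mathcal D$, and the equation on $Z=\{z_1,\dots,z_{m_{\mathcal L}}\}\subset\mathcal D$. We always assume $m_{\mathcal L}\ge m\ge3$.

**Assumption 1.**

1. $\mathcal D\subset\mathbb R^d$, $d\ge2$, is a bounded connected domain with smooth boundary. The output space $\mathcal V$ is a reproducing kernel Hilbert space norm-equivalent to $H^\sigma(\mathcal D)$, with $\sigma>2+d/2$.
2. $S_X$ maps the model class of inputs bijectively onto the closure $B\subset\mathbb R^n$ of a bounded Lipschitz domain. We identify an input $u$ with $S_Xu\in B$. The offline kernel is a scalar kernel, applied componentwise, whose native space is norm-equivalent to $H^\alpha(B)$, $\alpha>n/2$. We set $\beta:=\alpha/n-1/2$.
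3. $\mathcal L_u=-\operatorname{div}(a_u\nabla\,\cdot\,)$, where $a_u$ is symmetric, $\Lambda^{-1}I\le a_u\le\Lambda I$, and $\|a_u\|_{C^{\lceil\sigma\rceil}(\overline{\mathcal D})}\le\Lambda$. The map $u\mapsto a_u$ is Lipschitz from $B$ to $C^1(\overline{\mathcal D})$.
4. $\mathcal G$ lies in the unit ball $\mathbb G$ of $H^\alpha(B;H^\sigma(\mathcal D))$. We write $f(u):=\mathcal L_u\mathcal G(u)$.

After normalization, this covers the Poisson and Darcy solution operators for inputs in a ball of a finite-dimensional space of smooth functions.

We write $\|\cdot\|$ for the norm of $L_2(\mathcal D)$ and $|\cdot|$ for the Euclidean norm and for Lebesgue measure. A point set is *quasi-uniform* if its fill distance is at most a fixed multiple of its separation radius. Constants $c,C>0$ may change from line to line. They depend only on the fixed data, never on $N$, $m$, $m_{\mathcal L}$ or $u$. The symbols $\gtrsim$ and $\asymp$ suppress such constants.

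Let $U=\{u_1,\dots,u_N\}\subset B$, and let $A_{\rm off}$ be the kernel interpolant of the data $S_Y\mathcal G(u_i)$. The surrogate $\mathcal A^{\rm PDE}(u)$ of Kempf (2026) is the minimizer over $s\in\mathcal V$ of
$$J(s)=|S_Ys-\boldsymbol v|^2+\lambda\|s\|_{\mathcal V}^2+\frac{\mu}{m_{\mathcal L}}|S_Z\mathcal L_us-\boldsymbol f|^2,\tag{2}$$
with $\boldsymbol v=A_{\rm off}(u)$ and $\boldsymbol f=S_Zf(u)$. Since $\sigma>2+d/2$, all evaluations in (2) are bounded on $\mathcal V$, and a unique minimizer exists.

**Definition 2.** A *method* $\mathcal A$ assigns an element of $L_2(\mathcal D)$ to the information $\big(u,(S_Y\mathcal G(u_i))_{i\le N},S_Zf(u)\big)$. It may be nonlinear and may use full knowledge of the coefficients. We set
$$\operatorname{err}(\mathcal A):=\sup_{\mathcal G\in\mathbb G}\sup_{u\in B}\|\mathcal G(u)-\mathcal A(u)\|,\qquad E(U,Y,Z):=\inf_{\mathcal A}\operatorname{err}(\mathcal A).$$

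### 2.2 Observations about the Framework

**Observation 1 (No a priori estimate).** The estimate $\|v\|_{H^2}\le C(\|\mathcal L_uv\|+\|v\|)$, which appears among the assumptions of Kempf (2026), requires boundary conditions. On all of $\mathcal V$ it would imply, by compact embedding, that $\ker\mathcal L_u$ is finite-dimensional. This is false for $d\ge2$, so we work without it.

**Observation 2 (The learning error is smooth).** The predicted vector consists of exact values of a function close to $\mathcal G(u)$ in $H^\sigma$.

To make this precise, we recall the classical sampling inequalities (Narcowich et al., 2005; Arcangéli et al., 2007). Let $O\subset\mathbb R^k$ be a bounded Lipschitz domain, let $s>k/2$, and let $\Xi\subset O$ have sufficiently small fill distance $h$. Then
$$\|g\|_{L_2(O)}\le C\big(h^s\|g\|_{H^s(O)}+h^{k/2}|S_\Xi g|\big),\tag{3}$$
and $\|g\|_{L_\infty(O)}\le Ch^{s-k/2}\|g\|_{H^s(O)}$ if $S_\Xi g=0$.

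**Lemma 3.** Let $U$ be quasi-uniform. For all $\mathcal G\in\mathbb G$ and $u\in B$ there is $\tilde v$ with $A_{\rm off}(u)=S_Y\tilde v$ and $\|\mathcal G(u)-\tilde v\|_{H^\sigma}\le CN^{-\beta}$. In particular, $\|\tilde v\|_{H^\sigma}\le C$.

*Proof.* Let $\tilde v=\sum_i\chi_i(u)\mathcal G(u_i)$, where $\chi_i$ are the cardinal functions of the offline kernel. For a unit vector $\varphi\in H^\sigma(\mathcal D)$, the scalar function $\langle\mathcal G(\cdot),\varphi\rangle_{H^\sigma}$ has bounded $H^\alpha(B)$ norm. Its interpolation error at $u$ equals $\langle\mathcal G(u)-\tilde v,\varphi\rangle_{H^\sigma}$. Interpolation is an orthogonal projection in the native space, so this error is at most $CN^{-(\alpha-n/2)/n}$. Take the supremum over $\varphi$. ∎

We also use the interpolation inequality $\|v\|_{H^\tau}\le C\|v\|^{1-\tau/s}\|v\|_{H^s}^{\tau/s}$ for $0\le\tau\le s$, and its consequence
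$$r\|v\|_{H^1}\le\tfrac12\|v\|+Cr^\sigma\|v\|_{H^\sigma},\qquad r>0.\tag{4}$$

## 3 Sampling Inequalities for Elliptic Equations

### 3.1 Homogeneous Solutions

In Sections 3.1 and 3.2, $Q\subset\mathbb R^d$ is a bounded connected smooth domain and $\mathcal L=-\operatorname{div}(a\nabla\,\cdot\,)$, with $a$ symmetric, uniformly elliptic and Lipschitz. Constants depend on $a$ only through its ellipticity and Lipschitz constants. A *homogeneous solution* is a weak solution of $\mathcal Lw=0$. For standard elliptic estimates we refer to Gilbarg and Trudinger (2001, Chapter 8).

Put $\psi=\operatorname{dist}(\cdot,\partial Q)$ and $Q_r=\{x\in Q:\psi(x)>r\}$. Fix $r_0\le1$ so small that $\psi$ is smooth on $\overline Q\setminus Q_{2r_0}$ and $Q_r$ is connected for $r\le2r_0$. Let $\mathcal H(O)$ be the closed subspace of $L_2(O)$ formed by the homogeneous solutions. Its elements satisfy
$$|w(x)|^2\le Cr^{-d}\|w\|^2_{L_2(B(x,r))}\qquad\text{whenever }B(x,r)\subset O.\tag{5}$$

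The first lemma is the sharp width estimate of Hauck et al. (2026), with the dependence on the layer thickness made explicit. The argument by traces and determinants goes back to Li (1997) and Li and Wang (2000).

**Lemma 4.** For $K\ge1$ and $0<r\le r_0$, there is a closed subspace of $\mathcal H(Q)$ of codimension at most $K^{d-1}$ on which $\|w\|_{L_2(Q_r)}\le Ce^{-cKr}\|w\|_{L_2(Q)}$.

*Proof.* Let $0\le s<s+\epsilon\le r_0$. By (5), evaluation at $x$ has squared norm at most $C(\psi(x)-s)^{-d}$ on $\mathcal H(Q_s)$. The restriction map $\mathcal H(Q_s)\to\mathcal H(Q_{s+\epsilon})$ therefore has squared Hilbert–Schmidt norm at most
$$C\int_{Q_{s+\epsilon}}(\psi-s)^{-d}\le C_0\epsilon^{1-d}.$$
Set $k=\lfloor K^{d-1}\rfloor+1$, $c=(e^2C_0)^{-1/(d-1)}$ and $j=\lfloor cKr\rfloor$. If $j=0$, the claim is trivial.

Otherwise, factor the restriction from $Q$ to $Q_r$ into $j$ steps of width $\epsilon=r/j\ge1/(cK)$. By the inequality of arithmetic and geometric means, the product of the first $k$ singular values of each step is at most $(C_0\epsilon^{1-d}/k)^{k/2}\le e^{-k}$. This product is submultiplicative under composition (Horn's inequality). Hence the $k$-th singular value of the composition is at most $e^{-j}$. Take the orthogonal complement of its first $k-1$ right singular vectors. ∎

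Conversely, a solution of frequency at most $t$ cannot decay faster than $e^{-Ct}$. We use the frequency function of Garofalo and Lin (1986) on level sets of the distance, as in Di Cristo and Rondi (2021).

**Lemma 5.** Let $t\ge1$, and let $w\in H^1(Q)$ be a homogeneous solution with $\|w\|_{L_2(Q)}=1$ and $\|\nabla w\|_{L_2(Q)}\le t$. Then $\|w\|_{L_2(Q_{r_0/2})}\ge e^{-Ct}$.

*Proof.* In the interior, $w$ belongs to $C^1\cap H^2_{\rm loc}$. Let $\nu=-\nabla\psi$ and $b=a\nu\cdot\nu$. For $0<r\le r_0$ define
$$H(r)=\int_{\partial Q_r}bw^2,\qquad P(r)=\int_{\partial Q_r}\frac{(a\nabla w\cdot\nu)^2}{b},$$
$$I(r)=\int_{Q_r}a\nabla w\cdot\nabla w=\int_{\partial Q_r}w\,a\nabla w\cdot\nu .$$
By the Cauchy–Schwarz inequality, $I^2\le HP$.

Extend $F_1=a\nu$ and $F_2=a\nu/b$ from $\{\psi\le r_0\}$ to Lipschitz fields on $Q$ by a cutoff. From $H(r)=\int_{Q_r}\operatorname{div}(w^2F_1)$ and the coarea formula we obtain $-H'=2I+O(H)$ almost everywhere. Since $\mathcal Lw=0$ and $a$ is symmetric, the second derivatives cancel in
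$$\operatorname{div}\big((a\nabla w\cdot\nabla w)F_2-2(F_2\cdot\nabla w)\,a\nabla w\big)=O(|\nabla w|^2).$$
Integration over $Q_r$ gives $-I'=2P+O(I)$. Wherever $H>0$, it follows that
$$\Big(\frac IH\Big)'=\frac{2(I^2-HP)}{H^2}+O\Big(\frac IH\Big)\le C\frac IH,\qquad(\log H)'\ge-2\frac IH-C.\tag{6}$$

We may assume $\|w\|^2_{L_2(Q_{r_0/2})}\le1/2$, so that $\int_0^{r_0/2}H\ge c$. The boundary formula for $I$ gives
$$\int_0^{r_0/2}I\le C\|w\|_{L_2(Q)}\|\nabla w\|_{L_2(Q)}\le Ct.$$
Hence some $s\in(0,r_0/2)$ satisfies $1+I(s)/t\le CH(s)$. By (6), we have $I/H\le Ct$ and $H\ge e^{-Ct}$ to the right of $s$ as long as $H$ is positive. By continuity, these bounds hold on all of $[s,r_0]$. Integrate $H$ over $[r_0/2,r_0]$. ∎

We quote the next result from Logunov and Malinnikova (2018, Theorem 2.1; see their Section 4.3 for uniformity in the coefficient).

**Theorem 6.** Let $O$ be a bounded domain and $r,\theta>0$. There are $C>0$ and $\gamma\in(0,1)$, depending only on $O,r,\theta$ and the ellipticity and Lipschitz constants, such that
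$$\sup_{O_r}|w|\le C\big(\sup_F|w|\big)^\gamma\big(\sup_O|w|\big)^{1-\gamma}$$
for all homogeneous solutions $w$ in $O$ and all measurable $F\subset O_r$ with $|F|\ge\theta$.

### 3.2 Discrete Unique Continuation

We now replace the set $F$ by finitely many random points and continue up to the boundary.

**Theorem 7.** Let $\omega\subset Q$ have positive measure and positive distance from $\partial Q$. Let $Y$ consist of $m$ independent points of $\mathbb R^d$, each of which lies in $\omega$ with probability $p$ and is uniform on $\omega$ conditionally on this event. There are constants $c,C$, independent of $m,p,t$, with the following property. If $t\ge1$ and $mp\ge Ct^{d-1}$, then with probability at least $1-3e^{-cmp}$,
$$\|v\|_{L_2(Q)}\le t^{-1}\|\nabla v\|_{L_2(Q)}+e^{Ct}\Big(\max_{Y\cap\omega}|v|+\|\mathcal Lv\|_{L_\infty(Q)}\Big)\tag{7}$$
for all $v\in H^1(Q)\cap C(Q)$ with $\mathcal Lv\in L_\infty(Q)$.

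*Proof.* Fix $r\le r_0/2$ with $\omega\subset Q_r$. Let $\mathcal W$ be the set of homogeneous solutions with $\|w\|_{L_2(Q)}=1$ and $\|\nabla w\|_{L_2(Q)}\le t$.

*Step 1: a level set of fixed measure.* For $w\in\mathcal W$, Lemma 5 gives $\sup_{Q_r}|w|\ge e^{-Ct}$, and (5) gives $\sup_{Q_{r/2}}|w|\le C$. Put $\epsilon=e^{-C_1t}$. If $C_1$ is large, Theorem 6 on $Q_{r/2}$ shows that $\{|w|\le3\epsilon\}$ occupies less than half of $\omega$. After a change of sign, $\{w>3\epsilon\}$ therefore occupies more than a quarter of $\omega$.

*Step 2: reduction to finite dimension.* Apply Lemma 4 with $r/2$ and $K=C_2t$, and let $\Pi$ be the orthogonal projection onto the complement $\mathcal P$ of the resulting subspace. Then $\dim\mathcal P\le(C_2t)^{d-1}$. If $C_2$ is large, (5) gives $|w-\Pi w|\le\epsilon$ on $\omega$ for all $w\in\mathcal W$. Thus, within $\omega$,
$$\{w>3\epsilon\}\subset\{\Pi w>2\epsilon\}\subset\{w>\epsilon\}.$$

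*Step 3: sampling.* The sets $\{x\in\omega:g(x)>2\epsilon\}$, $g\in\mathcal P$, form a class of VC dimension at most $V=\dim\mathcal P+1$ (Dudley, 1978). We use the $\varepsilon$-net theorem (Blumer et al., 1989). For $k\ge\max(V,32)$, the probability that $k$ independent uniform points of $\omega$ miss some set of the class with relative measure above $1/4$ is at most $2(2ek/V)^V2^{-k/8}$. For $k\ge CV$, this is at most $2e^{-ck}$.

Except with probability $e^{-mp/8}$, at least $mp/2$ points of $Y$ lie in $\omega$. Conditioning on their number, we obtain with probability at least $1-3e^{-cmp}$ that $\max_{Y\cap\omega}|w|>\epsilon$ for all $w\in\mathcal W$. On this event, every homogeneous solution in $H^1(Q)$ satisfies
$$\|w\|_{L_2(Q)}\le t^{-1}\|\nabla w\|_{L_2(Q)}+\epsilon^{-1}\max_{Y\cap\omega}|w|.$$
Indeed, either the first term alone suffices, or $w$ is a multiple of an element of $\mathcal W$.

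*Step 4: the right-hand side.* Let $v_1\in H^1_0(Q)$ solve $\mathcal Lv_1=\mathcal Lv$. Then $v_1$ is continuous and $\|v_1\|_{H^1(Q)}+\|v_1\|_{L_\infty(Q)}\le C\|\mathcal Lv\|_{L_\infty(Q)}$. Apply Step 3 to $w=v-v_1$. ∎

**Corollary 8 (Random interior points are optimal).** Fix $u\in B$ and a set $\omega\subset\mathcal D$ of positive measure. Let $Y$ consist of $m$ independent uniform points of $\omega$, with $m$ large. With probability at least $1-3e^{-cm}$,
$$\|w\|\le Cm^{-s/(d-1)}\|w\|_{H^s}$$
for $1\le s\le\sigma$ and all $w\in H^s(\mathcal D)$ with $\mathcal L_uw=0$ and $S_Yw=0$. No $m$ linear functionals in place of $S_Y$ give a better order.

*Proof.* Apply Theorem 7 with $Q=\mathcal D$, a subset of $\omega$ away from the boundary, and $t=cm^{1/(d-1)}$. This gives $\|w\|\le Ct^{-1}\|w\|^{1-1/s}\|w\|_{H^s}^{1/s}$, which is the estimate. Optimality follows from Lemma 11 below and interpolation. ∎

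Function values are known to match general linear information in many Hilbert spaces when they are drawn from a density adapted to the space and then subsampled (Dolbeault et al., 2023). Corollary 8 needs no adaptation, and the points may be confined to an arbitrarily small fixed ball.

### 3.3 Random Points

Used on the whole domain with $t\asymp m^{1/(d-1)}$, inequality (7) requires exponentially accurate data. Applying it on small patches gives the full trade-off between stability and resolution.

**Theorem 9.** There is $C_*\ge1$ such that for every $c_1>0$ there are $C$ and $m_0$ with the following property. Let $Y$ consist of $m\ge m_0$ independent uniform points of $\mathcal D$. With probability at least $1-1/m$,
$$\|v\|\le C\Big[(mt)^{-\sigma/d}\|v\|_{H^\sigma}+e^{C_*t}\big(m^{-1/2}|S_Yv|+m^{-2/d}\|\mathcal L_uv\|\big)\Big]\tag{8}$$
simultaneously for all $u\in B$, all $v\in H^\sigma(\mathcal D)$, and all $t>0$ with $c_1\log m\le t^{d-1}\le m$.

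*Proof.* *Step 1: patches.* Fix a smooth domain $Q$ with $(0,1)^d\subset Q\subset(-1,2)^{d-1}\times(0,2)$, and a ball $\omega$ compactly contained in $Q$. Near each point of $\overline{\mathcal D}$, the domain coincides with $\Psi(\{x_d>0\})$. Here $\Psi$ is the composition of a rigid motion and a shear $(x',x_d)\mapsto(x',x_d+\varphi(x'))$ with $\varphi\in C_c^\infty$, so $\Psi$ preserves volume. Choose finitely many such neighborhoods which still cover $\overline{\mathcal D}$ after shrinking.

For $\rho\le\rho_0$, with $\rho_0\le1$ small, consider the maps $\Phi(x)=\Psi(\rho(x+j))$, $j\in\mathbb Z^{d-1}\times\mathbb N_0$. Keep those for which $\Phi(Q)$ meets the corresponding shrunken neighborhood. This gives at most $C\rho^{-d}$ patches $P_i=\Phi_i(Q)\subset\mathcal D$. They cover $\mathcal D$ up to a null set, overlap boundedly, and have volume $\rho^d|Q|$ and diameter at most $C\rho$. Moreover,
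$$\rho^2(\mathcal L_uv)\circ\Phi_i=\widehat{\mathcal L}(v\circ\Phi_i),$$
where $\widehat{\mathcal L}$ is as in Section 3.1, with constants independent of $i$, $\rho$ and $u$.

*Step 2: the local estimate.* Fix $u$ and an integer $t\ge1$. With a large constant $M$, to be chosen in Step 4, set
$$\rho^d=Mt^{d-1}/m,\qquad\text{so that}\qquad\rho/t=M^{1/d}(mt)^{-1/d},$$
and assume $\rho\le\rho_0$. Until $M$ is chosen, no constant depends on it. The points $\Phi_i^{-1}(Y)$ satisfy the hypothesis of Theorem 7 with $mp=Mt^{d-1}|\omega|/|\mathcal D|$. Except with probability $Cme^{-cMt^{d-1}}$, we thus have for all $i$ and $v$
$$\|v\|_{L_2(P_i)}\le C\frac\rho t\|\nabla v\|_{L_2(P_i)}+e^{Ct}\rho^{d/2}\Big(\max_{Y\cap P_i}|v|+\rho^2\|\mathcal L_uv\|_{L_\infty(P_i)}\Big).\tag{9}$$

*Step 3: summation.* Extend $\mathcal L_uv$ to $\mathbb R^d$ by an extension operator that is bounded on both $L_2$ and $H^{\sigma-2}$. Tile $\mathbb R^d$ by cubes of side $r\le\rho$. Each cube meets a bounded number of patches. Since $\sigma-2>d/2$, the scaled Sobolev embedding on the cubes gives
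$$\Big(\sum_i\|\mathcal L_uv\|^2_{L_\infty(P_i)}\Big)^{1/2}\le Cr^{-d/2}\big(\|\mathcal L_uv\|+r^{\sigma-2}\|v\|_{H^\sigma}\big).$$
Square (9) and sum over $i$. The resulting coefficient of $\|v\|_{H^\sigma}$ is at most $e^{Ct}\rho^\sigma(r/\rho)^{\sigma-2-d/2}$. It is at most $(\rho/t)^\sigma$ if $r=\rho e^{-C't}$ with $C'$ large. Absorbing the gradient by (4), we obtain
$$\|v\|\le C(\rho/t)^\sigma\|v\|_{H^\sigma}+e^{C_3t}\big(\rho^{d/2}|S_Yv|+\rho^2\|\mathcal L_uv\|\big).\tag{10}$$

*Step 4: uniformity.* We have $\|(\mathcal L_u-\mathcal L_{u'})v\|\le C|u-u'|\,\|v\|_{H^\sigma}$. Hence (10) extends, with a larger $C$, from a net of mesh $e^{-C_3t}(\rho/t)^\sigma$ to all of $B$. Since $\rho/t\ge1/m$, such a net needs at most $\exp(C(t+\log m))$ points. The probability that (10) fails for some $u$ is therefore at most
$$\exp\big(C(t+\log m)-cMt^{d-1}\big).$$
Choose $M$ so that this is at most $m^{-2}$ whenever $t^{d-1}\ge2^{1-d}c_1\log m$. A union bound covers all such integers $t\le t_{\max}:=(\rho_0^dm/M)^{1/(d-1)}$. For these, (10) gives (8) with $C_*=C_3+d$.

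For a general $t$ in the stated range, use $\lfloor\min(t,t_{\max})\rfloor$. For large $m$ this integer is admissible, and it lies between $ct$ and $t$. ∎

### 3.4 Graded Points

If the points may be chosen, the boundary resolution is available without any loss of stability. The construction combines the higher-order Poincaré inequality of Owhadi et al. (2014), in local form, with the grading used in boundary-concentrated finite elements (Khoromskij and Melenk, 2003).

**Proposition 10.** Let $d\in\{2,3\}$. For every large $m$ there is a set $Y\subset\mathcal D$ of $m$ points such that, for all $u\in B$ and $v\in H^\sigma(\mathcal D)$,
$$\|v\|\le C\big(m^{-\sigma/(d-1)}\|v\|_{H^\sigma}+m^{-1/2}|S_Yv|+m^{-2/d}\|\mathcal L_uv\|\big).$$

*Proof.* From now on, $\psi$ and $r_0$ refer to $\mathcal D$. For a constant $M\ge1$ put
$$h=Mm^{-1/d},\qquad s=Mm^{-1/(d-1)},\qquad\ell(x)=\tfrac18\min\{h,\psi(x)\}.$$
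Choose a maximal family of points $x_i\in\mathcal D_s$ such that the balls $B(x_i,\ell_i/4)$, $\ell_i=\ell(x_i)$, are disjoint. Since $\ell$ is $\frac18$-Lipschitz, the balls $B_i=B(x_i,\ell_i)$ cover $\mathcal D_s$, and the doubled balls $2B_i\subset\mathcal D$ overlap boundedly. Their number is at most
$$C\int_{\mathcal D_{s/2}}\ell^{-d}\le C(h^{-d}+s^{1-d})\le Cm/M.$$

Fix a finite subset of the unit ball with fill distance at most $\epsilon$, and let $Y$ be the union of its scaled copies in the $B_i$. As $d\le3$, inequality (3) applies to $H^2$. Together with the interior $H^2$ estimate, it gives
$$\|v\|_{L_2(B_i)}\le C\epsilon^2\big(\|v\|_{L_2(2B_i)}+\ell_i^2\|\mathcal L_uv\|_{L_2(2B_i)}\big)+C\ell_i^{d/2}|S_{Y\cap B_i}v|.$$
Integration along inward normals gives $\|v\|\le C\|v\|_{L_2(\mathcal D_s)}+Cs\|\nabla v\|$. Summing over $i$, we find
$$\|v\|\le C\big(\epsilon^2\|v\|+s\|\nabla v\|+h^{d/2}|S_Yv|+h^2\|\mathcal L_uv\|\big).$$
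Fix $\epsilon$ so small that the first term can be absorbed, and then use (4). Finally, fix $M$ so large that $\#Y\le m$, and add arbitrary points to reach $m$. ∎

## 4 Invisible Solutions and Lower Bounds

We construct functions that the available information cannot distinguish from zero. In the three lemmas, $\mathcal L=\mathcal L_u$ for an arbitrary fixed $u\in B$.

**Lemma 11.** Any $k\ge1$ linear functionals on $H^\sigma(\mathcal D)$ vanish on some homogeneous solution $w\ne0$ with $\|w\|_{H^\sigma}\le Ck^{\sigma/(d-1)}\|w\|$.

*Proof.* Consider the solutions whose boundary values $g$ lie in the span of the first $k+1$ Laplace–Beltrami eigenfunctions of $\partial\mathcal D$. A nonzero one satisfies the $k$ conditions. By Weyl's law, the eigenvalues involved are at most $CK^2$, where $K=k^{1/(d-1)}$. Elliptic regularity, the trace theorem and interpolation give
$$\|w\|_{H^\sigma}\le C\|g\|_{H^{\sigma-1/2}}\le CK^{\sigma-1}\|g\|_{H^{1/2}}\le CK^{\sigma-1}\|w\|^{1-1/\sigma}\|w\|_{H^\sigma}^{1/\sigma}.$$
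Rearranging proves the claim. ∎

**Definition 12.** A set $Y$ of $m$ points is *spread* if, for a fixed constant $\kappa$, we have $\#(Y\setminus\mathcal D_r)\le\kappa mr$ for all $r\ge m^{-1/d}$.

Quasi-uniform sets are spread by volume comparison. For large $m$, independent uniform points are spread with probability at least $1-1/m$. Indeed, for $r=2^jm^{-1/d}$ the count is binomial with mean at most $Cmr$, so by Chernoff's bound it exceeds $6Cmr$ with probability at most $2^{-6Cmr}$. It remains to sum over $j\ge0$.

**Lemma 13.** Let $Y$ be spread, let $Z$ be quasi-uniform, and let $t\ge1$. There is a homogeneous solution $w$ with $\|w\|_{H^\sigma}\le C$ and $\|w\|=(mt)^{-\sigma/d}$ that has the following properties.

1. $m^{-1/2}|S_Yw|\le Ce^{-ct}\|w\|$.
2. Some $\zeta_1$ satisfies $S_Y\zeta_1=S_Yw$ and $\|\zeta_1\|_{H^\sigma}\le Ce^{-ct}$.
3. Some $\zeta_2$ satisfies $S_Y\zeta_2=S_Yw$, $S_Z\mathcal L\zeta_2=0$, $\|\zeta_2\|\le Ce^{-ct}\|w\|$ and $\|\zeta_2\|_{H^\sigma}\le Ce^{-ct}(m_{\mathcal L}/m)^{\sigma/d}$.

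*Proof.* Put $K=(mt)^{1/d}$ and $\rho=t/K$. Then $\rho\ge m^{-1/d}$ and $m\rho=K^{d-1}$. If $\rho>r_0$, then $m\le CK^{d-1}$. In this case Lemma 11 provides $w$ with $S_Yw=0$, and we take $\zeta_1=\zeta_2=0$.

Now let $\rho\le r_0$. We impose three groups of linear conditions on $w$.

- First, $w$ vanishes on $Y\setminus\mathcal D_{6\rho}$. These are at most $6\kappa K^{d-1}$ conditions.
- Second, $w$ lies in the subspace of Lemma 4, so that $\|w\|_{L_2(\mathcal D_\rho)}\le Ce^{-ct}\|w\|$. These are at most $K^{d-1}$ conditions.
- Third, consider the map $m^{-1/2}S_{Y\cap\mathcal D_{6\rho}}$ on $\mathcal H(\mathcal D_\rho)$. By (5) and a dyadic decomposition in $\psi$, its squared Hilbert–Schmidt norm is at most
$$\frac Cm\sum_{y\in Y\cap\mathcal D_{6\rho}}\psi(y)^{-d}\le C\rho^{1-d}\le CK^{d-1}.$$
So at most $CK^{d-1}$ singular values exceed one. We require $w|_{\mathcal D_\rho}$ to be orthogonal to the corresponding singular vectors.

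Lemma 11 gives a nonzero solution that meets all conditions and has $\|w\|_{H^\sigma}\le CK^\sigma\|w\|$. Normalize it by $\|w\|=K^{-\sigma}$. The three groups together give property 1.

Let $q\le\rho$, and let $\chi$ be a smooth function that vanishes outside $\mathcal D_{2\rho}$, equals one on $\mathcal D_{6\rho}$, and satisfies $|\nabla^j\chi|\le Cq^{-j}$ for $0\le j\le\lceil\sigma\rceil$. Then $S_Y(\chi w)=S_Yw$. For the same $j$, interior regularity gives $\|w\|_{H^j(\mathcal D_{2\rho})}\le C\rho^{-j}\|w\|_{L_2(\mathcal D_\rho)}$. By the product rule and interpolation,
$$\|\chi w\|\le Ce^{-ct}\|w\|,\qquad\|\chi w\|_{H^\sigma}\le C(Kq)^{-\sigma}e^{-ct}.\tag{11}$$
Let $\chi_1$ be the indicator of $\mathcal D_{4\rho}$ mollified with radius $\rho$. Then (11) with $q=\rho$ gives property 2 for $\zeta_1=\chi_1w$.

For property 3, let $q$ be the minimum of $\rho/2$ and the separation radius of $Z$, so that $Kq\ge c(m/m_{\mathcal L})^{1/d}$. Take $\varphi\in C_c^\infty(B(0,1))$ equal to one near the origin, and set
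$$\chi_2(x)=\chi_1(x)+\sum_{z\in Z}\varphi\Big(\frac{x-z}{q}\Big)\big(\chi_1(z)-\chi_1(x)\big).$$
The summands have disjoint supports, so $\chi_2$ is admissible in (11). It is also constant near every $z\in Z$. Hence $\zeta_2=\chi_2w$ satisfies $\mathcal L\zeta_2(z)=\chi_2(z)\mathcal Lw(z)=0$. ∎

The last construction lives in the interior and applies to all point sets.

**Lemma 14.** For arbitrary $Y$ and $Z$ there is $v\ne0$ with $S_Yv=0$, $S_Z\mathcal Lv=0$ and
$$\|v\|\ge c\,m^{-2/d}m_{\mathcal L}^{-(\sigma-2)/d}\|v\|_{H^\sigma}.$$

*Proof.* Divide a fixed cube in $\mathcal D$ into at least $2m+1$ open cubes of side $h\asymp m^{-1/d}$. We can select $m+1$ of them, $Q^0,\dots,Q^m$, each containing at most $m_{\mathcal L}/m$ points of $Z$. Divide the concentric cube of half the side length in $Q^i$ into at least $2m_{\mathcal L}/m$ open subcubes of side $h'\asymp m_{\mathcal L}^{-1/d}$. At least half of these avoid $Z$. Let $g_i$ be the sum of scaled copies of a fixed nonnegative bump, one in each subcube that avoids $Z$. Then $\int g_i\ge ch^d$.

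Let $v\in H_0^1(\mathcal D)$ solve $\mathcal Lv=g:=\sum_i\xi_ig_i$, where the unit vector $\xi\in\mathbb R^{m+1}$ is chosen so that $S_Yv=0$. Then $S_Z\mathcal Lv=0$ and
$$\|v\|_{H^\sigma}\le C\|g\|_{H^{\sigma-2}}\le C(h')^{2-\sigma}h^{d/2}.$$
Take $\varphi_i\in C_c^\infty(Q^i)$ equal to one on the concentric cube, with $|\mathcal L\varphi_i|\le Ch^{-2}$. For $\varphi=\sum_i\xi_i\varphi_i$ we obtain
$$ch^d\le\int g\varphi=\int v\,\mathcal L\varphi\le Ch^{d/2-2}\|v\|.$$
Thus $\|v\|\ge ch^2(h')^{\sigma-2}\|v\|_{H^\sigma}$. ∎

**Theorem 15.** For arbitrary $U$, $Y$ and $Z$,
$$E(U,Y,Z)\ge c\big(N^{-\beta}+m^{-\sigma/(d-1)}+m^{-2/d}m_{\mathcal L}^{-(\sigma-2)/d}\big).\tag{12}$$
If $Y$ is spread and $Z$ is quasi-uniform, then also
$$E(U,Y,Z)\ge c\,(mT)^{-\sigma/d}.\tag{13}$$

*Proof.* There is a ball in $B$ of radius $cN^{-1/n}$ that avoids $U$. Let $u^*$ be its center, and let $b$ be a scaled bump supported in it with $b(u^*)=1$. Then $\|b\|_{H^\alpha(B)}\le CN^\beta$. We use the three lemmas with $\mathcal L=\mathcal L_{u^*}$.

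Suppose that $\mathcal G$ has norm at most $C$, that $S_Y\mathcal G(u_i)=0$ for all $i$, and that $S_Z\mathcal L_{u^*}\mathcal G(u^*)=0$. Then $\pm\mathcal G/C\in\mathbb G$ produce the same information at $u^*$, so $E\ge\|\mathcal G(u^*)\|/C$.

Taking $\mathcal G(u)$ to be the constant function $N^{-\beta}b(u)$ gives the first term of (12). Taking $\mathcal G$ independent of $u$, equal to the normalized functions of Lemma 11 (for the functionals $S_Y$) and Lemma 14, gives the other two.

For (13), we treat the three entries of (1) in turn. First, apply Lemma 13 with $t=C\log(mN)$ and set
$$\mathcal G(u)=w-(1-b(u))\zeta_1.$$
Its norm is at most $C(1+N^\beta e^{-ct})$, which is bounded if the constant in $t$ is large. Also, $\mathcal G(u_i)=w-\zeta_1$ vanishes on $Y$, and $\mathcal G(u^*)=w$ is a homogeneous solution. Hence $E\ge c(m\log(mN))^{-\sigma/d}$.

Second, take $t=C(1+\log(m_{\mathcal L}/m))$ and $\mathcal G\equiv w-\zeta_2$. For large $C$, this function is bounded in $H^\sigma$ and has $L_2$ norm at least $\|w\|/2$. Third, the entry $m^{1/(d-1)}$ corresponds to the middle term of (12). ∎

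## 5 Error Analysis and Budget Allocation

A sampling inequality determines both the parameters of (2) and its error.

**Proposition 16.** Let $Z$ be quasi-uniform and $m$ large. Suppose that $\varepsilon>0$ and $W\ge1$ satisfy $Wm^{-2/d}m_{\mathcal L}^{-(\sigma-2)/d}\le C\varepsilon$ and
$$\|v\|\le C\big[\varepsilon\|v\|_{H^\sigma}+W\big(m^{-1/2}|S_Yv|+m^{-2/d}\|\mathcal L_uv\|\big)\big]\qquad\text{for all }v\in\mathcal V.$$
Choose
$$\mu=m^{1-4/d},\qquad\lambda=m\,\varepsilon^2/W^2.\tag{14}$$
For $v\in\mathcal V$, let $s$ minimize (2) with $\boldsymbol f=S_Z\mathcal L_uv$ and arbitrary $\boldsymbol v\in\mathbb R^m$. Then, for every $\tilde v\in\mathcal V$,
$$\|v-s\|\le C\big[\varepsilon\|\tilde v\|_{H^\sigma}+(1+Wm^{-2/d})\|v-\tilde v\|_{H^\sigma}+Wm^{-1/2}|\boldsymbol v-S_Y\tilde v|\big].\tag{15}$$

*Proof.* Let $J_0$ be the functional (2) with zero data. By (3), every $g\in\mathcal V$ satisfies
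$$\|\mathcal L_ug\|\le C\big(m_{\mathcal L}^{-(\sigma-2)/d}\|g\|_{H^\sigma}+m_{\mathcal L}^{-1/2}|S_Z\mathcal L_ug|\big).$$
The hypotheses and (14) therefore give $\|g\|\le CWm^{-1/2}J_0(g)^{1/2}$. By the triangle inequality and minimality,
$$J_0(s-\tilde v)^{1/2}\le J(s)^{1/2}+J(\tilde v)^{1/2}\le2J(\tilde v)^{1/2}.$$
Finally, $m_{\mathcal L}^{-1/2}|S_Z\mathcal L_u(\tilde v-v)|\le C\|\tilde v-v\|_{H^\sigma}$ by Sobolev embedding. Insert this into $J(\tilde v)$ and add $\|v-\tilde v\|$. ∎

### 5.1 Random Output Points

**Theorem 17.** Let Assumption 1 hold and fix $c_0>0$. Let $Y$ consist of $m$ independent uniform points of $\mathcal D$, with $m$ large. With probability at least $1-2/m$, the following holds for all quasi-uniform $U$ and $Z$ with $m_{\mathcal L}\ge m^{1+c_0}$. If $T$ is given by (1) and
$$\mu=m^{1-4/d},\qquad\lambda=m\,(mT)^{-2\sigma/d}e^{-2\vartheta T},\qquad\vartheta=\frac{\min(1,\beta)}{2\sigma},$$
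then
$$\operatorname{err}(\mathcal A^{\rm PDE})\asymp E(U,Y,Z)\asymp N^{-\beta}+(mT)^{-\sigma/d}.$$

*Proof.* The lower bound is Theorem 15, on the event that $Y$ is spread.

For the upper bound, note that $T\ge\min(1,c_0)\log m$ for large $m$. We work on the event of Theorem 9 with $c_1=\vartheta\min(1,c_0)/C_*$. Then $t=\vartheta T/C_*$ is admissible, and (8) is the inequality required in Proposition 16 with
$$\varepsilon=(mT)^{-\sigma/d},\qquad W=e^{\vartheta T}.$$
We have $(\sigma-2)/d>1/2$, $\vartheta\le1/6$ and $m/m_{\mathcal L}\le e^{1-T}$. The remaining hypothesis follows:
$$Wm^{-2/d}m_{\mathcal L}^{-(\sigma-2)/d}=m^{-\sigma/d}e^{\vartheta T}(m/m_{\mathcal L})^{(\sigma-2)/d}\le Cm^{-\sigma/d}e^{-T/3}\le C\varepsilon.$$

Apply (15) with $v=\mathcal G(u)$ and the function $\tilde v$ of Lemma 3. The last term vanishes, so
$$\operatorname{err}(\mathcal A^{\rm PDE})\le C\big(\varepsilon+N^{-\beta}+Wm^{-2/d}N^{-\beta}\big).$$
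Put $\theta=\vartheta/\beta\le1/(2\sigma)$. Since $W\le(mN)^\vartheta$ and $\vartheta\le1/d$, Young's inequality gives
$$Wm^{-2/d}N^{-\beta}\le m^{-1/d}(N^{-\beta})^{1-\theta}\le N^{-\beta}+m^{-1/(d\theta)}.$$
Finally, $m^{-1/(d\theta)}\le m^{-2\sigma/d}\le m^{-\sigma/(d-1)}\le\varepsilon$. ∎

The same argument determines the effect of arbitrary errors in the online data, such as rounding. For fixed $u$, let $E_\delta(Y,Z)$ be the optimal worst-case $L_2$ error for recovering $v$, with $\|v\|_{H^\sigma}\le1$, from $S_Z\mathcal L_uv$ and a vector $\boldsymbol v$ satisfying $m^{-1/2}|\boldsymbol v-S_Yv|\le\delta$.

**Theorem 18 (Precision and resolution).** On the event of Theorem 17, let $Z$ be as there and let $0\le\delta\le m^{-\sigma/d-c_0}$. Then
$$E_\delta(Y,Z)\asymp\Big(m\cdot\min\big\{\log(1/\delta),\ \log m_{\mathcal L},\ m^{1/(d-1)}\big\}\Big)^{-\sigma/d}.$$

*Proof.* Define $T_\delta$ by replacing $\log(mN)$ in (1) with $\log(m^{-\sigma/d}/\delta)$. Under the hypotheses, $T_\delta$ is comparable to the stated minimum and is at least $\min(1,c_0)\log m$.

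As in the preceding proof, Proposition 16 applies with $\varepsilon=(mT_\delta)^{-\sigma/d}$ and $W=e^{\vartheta T_\delta}$. With $\tilde v=v$, the error is at most $C(\varepsilon+W\delta)$, and $W\delta\le m^{-\sigma/d}e^{-(1-\vartheta)T_\delta}\le C\varepsilon$.

For the lower bound with $\delta>0$, take $t=C\log(m^{-\sigma/d}/\delta)$ in Lemma 13. Then $m^{-1/2}|S_Yw|\le\delta$, so zero data are consistent with both $w/C$ and $-w/C$. The other two entries of $T_\delta$ are handled by the functions independent of $u$ in the proof of Theorem 15. ∎

Until one of the other two limits is reached, the optimal error thus depends on $m$ and $\delta$ only through $m\log(1/\delta)$, the total number of correct digits.

### 5.2 Uniform Grids

The gain in Theorem 17 cannot be read off from the fill distance, since it disappears on a grid.

**Theorem 19.** Let $\mathcal L_u=-\Delta$, and allow $\mathcal D$ to be any bounded Lipschitz domain. Let $Y\subset h\mathbb Z^d$ with $h\asymp m^{-1/d}$ and $m$ large. Then, for all $U$ and $Z$,
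$$E(U,Y,Z)\ge c\big(N^{-\beta}+m^{-\sigma/d}\big).$$
If $U$ and $Y$ are quasi-uniform, kernel interpolation of $A_{\rm off}(u)$ on $Y$ attains this order without using the equation.

*Proof.* The term $N^{-\beta}$ is obtained as in Theorem 15. With $K=\pi/h$, the function $w(x)=\sin(Kx_1)e^{Kx_2}$ is harmonic and vanishes on $Y$. It satisfies $\|w\|_{H^\sigma}\le CK^\sigma\|e^{Kx_2}\|$.

For $x\in\mathcal D$ we have $|B(x,h)\cap\mathcal D|\ge ch^d$, while $\{|\sin(Ky_1)|\le\epsilon\}$ occupies at most $C\epsilon h^d$ of $B(x,h)$. Hence
$$\int_{B(x,h)\cap\mathcal D}w^2\ge ch^de^{2Kx_2}.$$
Integration over $x$ gives $\|e^{Kx_2}\|\le C\|w\|$. The operator $\mathcal G\equiv w/\|w\|_{H^\sigma}$ now yields the lower bound. The upper bound follows from Lemma 3 and from (3), applied to the interpolation error of $\tilde v$. ∎

### 5.3 Optimal Output Points and the Budget Allocation Rule

**Theorem 20.** Let Assumption 1 hold with $d\in\{2,3\}$, and let $m$ be large. Then
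$$\inf_{U,Y,Z}E(U,Y,Z)\asymp N^{-\beta}+\varepsilon,\qquad\varepsilon:=m^{-\sigma/(d-1)}+m^{-2/d}m_{\mathcal L}^{-(\sigma-2)/d},$$
where the infimum runs over all sets of sizes $N$, $m$ and $m_{\mathcal L}$. The order is attained by $\mathcal A^{\rm PDE}$ with quasi-uniform $U$ and $Z$, the set $Y$ of Proposition 10, $\mu=m^{1-4/d}$ and $\lambda=m\varepsilon^2$.

*Proof.* The lower bound is (12). For the upper bound, combine Proposition 10, Proposition 16 with $W=1$, and Lemma 3. ∎

Solving the three estimates for the design parameters gives necessary and sufficient budgets.

**Corollary 21 (Budget Allocation Rule).** In the settings of Theorems 17, 19 and 20, an error $O(\eta)$ is attainable if and only if $N\gtrsim\eta^{-2n/(2\alpha-n)}$ and the respective condition below holds.

1. Random points: $m\gtrsim\eta^{-(d-1)/\sigma}$ and $m\min\{\log(mN),\log m_{\mathcal L}\}\gtrsim\eta^{-d/\sigma}$.
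2. Uniform grids: $m\gtrsim\eta^{-d/\sigma}$.
3. Graded points: $m\gtrsim\eta^{-(d-1)/\sigma}$ and $m^2m_{\mathcal L}^{\sigma-2}\gtrsim\eta^{-d}$.

In particular, graded points reach the best possible rate $m^{-\sigma/(d-1)}$ exactly when
$$N\gtrsim m^{\frac{2n\sigma}{(d-1)(2\alpha-n)}}\qquad\text{and}\qquad m_{\mathcal L}\gtrsim m^{\frac{d\sigma-2d+2}{(d-1)(\sigma-2)}}.$$

**Remark 22 (Comparison with Kempf, 2026).** The Poisson experiment in that paper uses a grid on the unit square and leads to the recommendation $m_{\mathcal L}=m$. Theorem 19 is consistent with this, since on a grid no number of collocation points improves the worst-case order. By (12), however, the choice $m_{\mathcal L}=m$ cannot improve on $m^{-\sigma/d}$ for any placement of the points. A better order requires both more collocation points and different output points. In the plane, graded points then double the exponent from $\sigma/2$ to $\sigma$.

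The saving concerns the number $m$ of values that must be stored and learned per training pair. It does not reduce the size of the online system, because (12) also gives $E\ge c\,m_{\mathcal L}^{-\sigma/d}$.

## 6 Conclusion

We determined the order of the error of physics-informed two-stage kernel learning and obtained a necessary and sufficient budget rule. What the equation contributes depends on the output points. For the Poisson equation on a grid, the order does not change. With random points, $m$ values that are accurate to $t$ digits act like $mt$ values, until the collocation budget or the rate of the boundary dimension is reached. With graded points in two and three dimensions, that rate is reached stably and with polynomial budgets.

The results concern worst-case $L_2$ errors, finite-dimensional input classes, and scalar second-order equations in divergence form, with the equation used only at evaluation time. Except for Theorem 19, they require a smooth boundary. We have not determined the order for random points on domains with corners or for $m_{\mathcal L}=m^{1+o(1)}$, nor the optimal design for $d\ge4$.
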